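\documentclass[letterpaper]{article}
\usepackage[vmargin=2.5cm,hmargin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Walk}{\textsc{Walk}}
\newcommand{\Write}{\textsc{Write}}
\newcommand{\Head}{\mathit{Head}}

\title{Contention Can Multiply the Amortized Cost\\ of a Non-blocking Data Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several non-blocking data structures, including Ko's chromatic tree, pay only an additive term for contention. We prove that this is not always possible. Consider an array of $n$ pointers with a shared finger, and an operation that moves the finger along $t$ pointers using $t$ given offsets. It takes $t+2$ steps sequentially. At contention $c$, every obstruction-free implementation takes at least $(1-\eps)ct$ amortized steps, even with randomization and arbitrary atomic primitives on $k$ words of $w\ge\log n$ bits. A CAS retry loop takes at most $c(t+5)$. The lower bound assumes that $n\ge(2tw)^{Ckc^2/\eps^2}$ for an absolute constant $C$, and that either each process keeps at most $\sqrt n$ private bits between operations or there are more than $cn$ processes. We also give a non-explicit object, with $O(p)$ words of $O(\log p)$ bits and constant amortized sequential cost, that requires $\Omega(p)$ amortized steps when shared by $p$ processes using single-word primitives and unlimited private memory.
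\end{abstract}

\section{Introduction}

In a \emph{non-blocking} data structure, the system as a whole keeps completing operations, although any one operation may starve. Such structures are therefore compared by their \emph{amortized step complexity}. The simplest way to build one is a retry loop. A process computes its update privately, tries to install it with compare-and-swap (CAS), and starts over if another process got there first. One success can invalidate the work of all other active processes. If an operation takes $t$ steps sequentially and $\dot c$ operations can be active at once, the amortized cost is $O(\dot c\cdot t)$.

Considerable effort has gone into replacing this product by a sum. Ko \cite{Ko} observed that the chromatic tree of Brown, Ellen, and Ruppert \cite{BER} can pay its height times the contention, and proved that a modified version has amortized cost $O(\dot c+\log n)$. Additive bounds were known earlier for linked lists \cite{FR} and unbalanced search trees \cite{EFHR}. Each of these analyses is tailored to one structure, and Ko suggested that his would carry over to other balanced trees. This raises a general question. \emph{Can every sequential data structure be made non-blocking with only an additive charge for contention?} The amortized lower bounds that we know of for CAS do not answer it, since none multiplies the contention by the sequential cost.

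In this paper, we show that the answer is no, and that the retry loop can be optimal up to the leading constant. The hard object is an array of $n$ pointers with a shared finger. Its operation \Walk\ moves the finger along $t$ pointers, adding a given offset before each dereference. Suppose that a step may apply any atomic primitive to $k$ words of $w\ge\log n$ bits, and that
\[
n\ \ge\ (2tw)^{Ckc^2/\eps^2}
\]
for a suitable absolute constant $C$. Suppose also that processes keep at most $\sqrt n$ private bits between operations, or alternatively that there are more than $cn$ processes. Theorem~\ref{thm:main} states that every obstruction-free implementation then takes at least $(1-\eps)ct$ amortized steps at contention $c$. A retry loop takes at most $c(t+5)$. Under these assumptions, the theorem has three consequences.
\begin{itemize}
\item With $t=\log n$ and $w=\Theta(\log n)$, the object has the sequential cost of a balanced search tree, but its amortized cost is $\Theta(c\log n)$ for $c=o(\sqrt{\log n/\log\log n})$. No bound of the form $O(\log n)+f(\dot c)$ holds for it, whatever the function $f$.
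\item Every obstruction-free universal construction, and every obstruction-free transactional memory that can run \Walk\ as a transaction, has overhead linear in the contention on this object. Multi-word CAS of fixed arity does not help.
\item The bound does not come from spinning, since it counts only steps that touch a word for the first time in an operation. With a test-and-set lock, each operation touches at most $t+2$ distinct words. In this measure, giving up locks costs a factor of about $c$.
\end{itemize}

Theorem~\ref{thm:main} needs an object whose size is exponential in $c^2$. Theorem~\ref{thm:small} treats small objects. For all large $p$, all $t$, and word size $w\ge C\log(pt)$, it gives an object of at most $pt$ words with amortized sequential cost $O(t)$ that requires $\Omega(pt)$ amortized steps for $p$ processes using single-word primitives. This theorem does not restrict private memory, but its object is obtained by counting and is not explicit. Neither theorem is a lower bound for ordinary dictionaries.

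It may seem that the main theorem is immediate, because each dereference depends on the previous one. However, operations on a queue also depend on one another, and they need only polylogarithmically many steps \cite{NR}. An implementation need not store the array as it is given. It may store shortcuts or any other encoding, it may spend about $ct$ steps per operation on maintaining them, and it chooses the order of concurrent operations. We must show that none of this lets $c$ processes advance along a chain by noticeably more than one pointer per round.

To do so, we turn a group of concurrent operations into a game between a player who knows the offsets and a player who knows the memory. The first player hides her addresses in a random set, so she reveals little about the offsets. The second player then reveals only a small part of the array. A collision argument shows that the pointers on the chain must be revealed in order, nearly always in different rounds.

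Section~\ref{sec:model} defines the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:background} presents the object and its retry loop. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:small} proves the bound for small objects.

\section{Model}\label{sec:model}

Processes are asynchronous and share $2^w$ words of $w$ bits each. The implementation chooses their initial values. In a \emph{step of arity $k$}, a process names at most $k$ addresses and a function. Atomically, it receives the contents of those words and replaces them by the value of the function. Arity 1 includes read, write, CAS, swap, and fetch\&add. Arity $k$ includes $k$-word CAS. Local computation is free, and a process receives the arguments of its operation at no cost. Logarithms are to base 2.

All implementations are \emph{linearizable}. An implementation is \emph{obstruction-free} if, from every reachable configuration, an active operation finishes when its process runs solo. Non-blocking and wait-free implementations are obstruction-free. For a randomized implementation, we require that every execution be linearizable and that solo runs finish with probability 1.

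The \emph{point contention} $\dot c(\alpha)$ of an execution $\alpha$ is the largest number of operations active at once in $\alpha$. We define $\dot c(op)$ in the same way over the interval of an operation $op$. The \emph{amortized step complexity} is the supremum, over finite executions, of the number of steps divided by the number of invoked operations.

A step of an operation is \emph{fresh} if it accesses a word that no earlier step of the same operation accessed. For $k=1$, the number of fresh steps of an operation is the number of distinct words that it accesses.

The \emph{persistent state} of a process is its local state between two of its operations. We never restrict the local memory used during an operation.

\section{Related Work}\label{sec:related}

We write $p$ for the number of processes. General methods for making sequential code non-blocking go back to Herlihy \cite{H91,H93} and Barnes \cite{Bar}. If words may be arbitrarily large, $O(\log p)$ steps per operation suffice for every object \cite{ADT,J98a}, and $O(1)$ steps suffice with fetch\&add \cite{FK}. The recent construction of Hadzilacos, Thiessen, and Toueg \cite{HTT} takes $O(\dot c)$ steps and also keeps the whole state in one base object. So some bound on the word size is necessary for our results.

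Attiya, Fouren, and Ko \cite{AFK} proved amortized lower bounds of $\Omega(\min\{\dot c,\log\log p\})$ for several data structures built from reads, writes, and comparison primitives. These show that an additive contention term can be necessary. Jayanti \cite{J98a} proved an $\Omega(\log p)$ lower bound for objects such as queues and stacks, and Jayanti, Tarjan, and Boix-Adser\`a \cite{JTB} proved logarithmic amortized bounds with CAS. Naderibeni and Ruppert \cite{NR} showed that queues do have polylogarithmic step complexity.

Linear lower bounds are known in other settings. Jayanti, Tan, and Toueg \cite{JTT} proved one for historyless primitives, which exclude CAS. Ellen, Hendler, and Shavit \cite{EHS} proved one for memory stalls. The closest in purpose is Jayanti's theorem \cite{J98b} that every universal construction, on some type, makes some operation perform $\Omega(p)$ local computation. That is a worst-case bound on local work in a generic construction. Our bounds are amortized, count only shared-memory steps, apply to every implementation of a fixed object, and grow with its sequential cost.

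Pointer chasing is the standard example of a problem that needs many rounds \cite{NW}. For an algorithm that queries the pointers themselves, a round lower bound follows from a short adversary argument; see, for example, \cite[Appendix C]{CGV}. Here the memory may hold an arbitrary encoding of the pointers. Viewing memory accesses as communication is standard in cell-probe complexity \cite{MNSW}. Hiding addresses in a random set is a variant of cell sampling \cite{PTW} and of the address compression of P\u{a}tra\c{s}cu and Thorup \cite{PT}.

Lemma~\ref{lem:fixed} is the density-restoring partition of G\"o\"os, Pitassi, and Watson \cite{GPW}, which Mao, Yang, and Zhang \cite{MYZ} applied to pointer chasing. In their problem, both players communicate far less than the size of a table, and the current pointer is fixed in the analysis. In our game, one player's whole input is short and the pointers must stay partly hidden. We handle this with a collision argument in the style of the leftover hash lemma \cite{ILL}. The counting argument in Section~\ref{sec:small} follows the method used for non-explicit cell-probe bounds \cite{Mil}.

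\section{Background}\label{sec:background}

\subsection{The Pointer Array Definition}

\begin{definition}
The \emph{pointer array} with parameters $n$ and $t$ has an entry $A[i]\in\Z_n$ for each $i\in\Z_n$, initially 0. The entry $A[0]$ is the \emph{finger}. There are two operations.
\begin{itemize}
\item $\Write(i,v)$ sets $A[i]:=v$.
\item $\Walk(a_1,\dots,a_t)$ sets $x:=A[0]$, performs $x:=A[x+a_j]$ for $j=1,\dots,t$, sets $A[0]:=x$, and returns $x$.
\end{itemize}
\end{definition}

If $x$ is the address of a node, then $A[x+a]$ is its $a$th field. Thus \Walk\ is a search from the finger through $t$ links. The sequential implementation takes at most $t+2$ steps per operation in the worst case.

\subsection{An Implementation using a Retry Loop}

The following implementation is standard. A word $\Head$ holds a triple $(s,i,v)$, meaning that the $s$th update assigned $v$ to $A[i]$. For each $i$, a word $W[i]$ holds the number and the value of an update to $A[i]$. All fields are initially 0. An operation repeats the following \emph{attempt} until it succeeds.
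\begin{enumerate}
\item Read $(s,i,v)$ from $\Head$.
\item Read $(s',v')$ from $W[i]$. If $s'<s$, perform $\mathrm{CAS}(W[i],(s',v'),(s,v))$.
\item For a \Write, let $(i^*,v^*)$ be its arguments. For a \Walk, compute $x$ by $t+1$ reads of the value fields of $W$, and let $(i^*,v^*)=(0,x)$.
\item Perform $\mathrm{CAS}(\Head,(s,i,v),(s+1,i^*,v^*))$. If it succeeds, return.
\end{enumerate}

\begin{theorem}\label{thm:upper}
Suppose that a word can hold two elements of $\Z_n$ and the number of operations in the execution. Then this implementation is linearizable and non-blocking, keeps no persistent state, and has amortized cost $(t+5)\,\dot c(op)$ for each operation $op$.
\end{theorem}

\begin{proof}
Call the $s$th successful CAS on $\Head$ \emph{update $s$}, and linearize its operation there. A word $W[i]$ only receives updates to $i$ that have already occurred, in increasing order of number. Say that update $s$ to $i$ is \emph{recorded} if the number in $W[i]$ is at least $s$.

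We show by induction that updates $1,\dots,s$ are recorded once an attempt that read number $s$ has finished line 2. The attempt that performed update $s$ had finished line 2, so the earlier updates are recorded. If $s'\ge s$ or the CAS on line 2 succeeds, update $s$ is recorded. If the CAS fails, then the number in $W[i]$ has increased. The new number is at least $s$, because all earlier updates to $i$ were already recorded.

If line 4 succeeds, no update occurred since line 1. Hence during line 3 the value fields of $W$ were exactly the array after update $s$, and the response is correct.

If line 4 fails, update $s+1$ occurred during the attempt. We charge the attempt to the operation $op$ that performed this update. Then $op$ is charged for at most $\dot c(op)-1$ failed attempts. It also pays for its own successful or unfinished attempt. An attempt has at most $t+5$ steps, which proves the bound and the non-blocking property.
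\end{proof}

\section{Pointer Array Amortized Analysis}\label{sec:main}

In this section, we prove that the retry loop is essentially optimal.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $c,t,k\ge1$ be integers, let $0<\eps<1$, let $n$ be a power of two, and suppose that
\[
w\ge\log n\qquad\text{and}\qquad n\ge(2tw)^{Ckc^2/\eps^2}.
\]
Consider an obstruction-free implementation of the pointer array with parameters $n$ and $t$, using steps of arity $k$ on $w$-bit words. Assume one of the following:
\begin{enumerate}
\item[(a)] there are at least $c$ processes, and each has a persistent state of at most $\sqrt n$ bits; or
\item[(b)] there are more than $cn$ processes.
\end{enumerate}
Then there is an execution with point contention at most $c$ and at most $n^2$ operations in which the average number of fresh steps per operation is at least $(1-\eps)ct$. For a randomized implementation, the bound holds in expectation over its coins.
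\end{theorem}

Some condition like (a) or (b) is needed. If $c$ processes may each keep a copy of the array and consult it for free, they only have to log the one assignment made by each operation. This costs $O(c)$ amortized steps for every $t$.

We first describe a random execution of a deterministic implementation. Let
\[
g=\lceil5/\eps\rceil,\qquad q=gc,\qquad L=qt,\qquad R=(g-2)ct.
\]
Let $K$ be the smallest power of two greater than $L$, so $K\le2L$. Let $V$ be the set of multiples of $K$ in $\Z_n$, and let $m=|V|=n/K$. For $1\le j\le L$, let $E_j=j+V$. These cosets are disjoint, and their union $D$ does not contain 0.

Choose a uniformly random function $T:D\to V$. One process begins by performing $\Write(e,T(e))$ for every $e\in D$. Then the following is repeated $n$ times: this process performs $\Write(0,0)$, and then $c$ processes perform a \emph{burst}. Under (a), we always use the same $c$ processes, one of which also performs the \Write s. Under (b), each burst uses $c$ new processes. The execution has at most $n(q+2)\le n^2$ operations.

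\begin{definition}\label{def:burst}
For each burst, choose new independent uniform offsets $a_j\in E_j$, for $1\le j\le L$. The burst consists of $q$ \Walk s, of which the $i$th to be invoked has arguments $a_{(i-1)t+1},\dots,a_{it}$. It is scheduled in \emph{rounds} of two stages.
\begin{enumerate}
\item Each process in turn runs solo until it is about to take a fresh step. Whenever it has no active operation, it invokes the next \Walk, or becomes \emph{idle} if all $q$ have been invoked.
\item If no process is idle, each process in turn takes its fresh step, and the round is \emph{complete}.
\end{enumerate}
The rounds stop when a first stage ends with an idle process, or when $R$ rounds are complete. All unfinished \Walk s are then run to completion one at a time.
\end{definition}

By obstruction-freedom, every burst is finite. A burst is \emph{short} if it has fewer than $R$ complete rounds. A burst that is not short contains at least $cR$ fresh steps.

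A word is \emph{modified} at some moment if its value differs from its initial value. A burst is \emph{sparse} if at most $\sigma=kcLn$ words are modified when it starts. In Section~\ref{sec:reduction}, we prove the following.

\begin{lemma}\label{lem:short}
Each of the $n$ bursts is both sparse and short with probability at most $1/g$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $X$ be the number of bursts that are both sparse and short. We claim that the execution has at least $cR(n-X)$ fresh steps. This is clear if every burst is sparse. Otherwise, more than $\sigma$ words are modified at some moment. Each of them has been accessed by a fresh step, so there are more than $\sigma/k\ge cRn$ fresh steps.

By Lemma~\ref{lem:short}, $\E X\le n/g$. The expected number of fresh steps per operation is therefore at least
\[
\frac{cRn(1-1/g)}{n(gc+2)}\ \ge\ ct\cdot\frac{g-2}{g+2}\Bigl(1-\frac1g\Bigr)\ \ge\ ct\Bigl(1-\frac5g\Bigr)\ \ge\ (1-\eps)ct.
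\]
Some choice of $T$ and the offsets attains this average.

For a randomized implementation, fix in advance an independent sequence of coins for each operation. There are finitely many choices of $T$ and the offsets, so with probability 1 all of the resulting executions are finite. This is the only use that the proof makes of obstruction-freedom. Hence the displayed bound holds for almost every choice of coins, and we average over the coins.
\end{proof}

The proof uses correctness only in executions with at most $n^2$ operations. For these, words of $5\log n$ bits suffice in Theorem~\ref{thm:upper}. The two theorems give the following.

\begin{corollary}
Let $n$ be a power of two, $t=\log n$, $w=5\log n$, $k=1$, and $c=o(\sqrt{\log n/\log\log n})$, and assume (a) or (b). Over executions with point contention at most $c$ and at most $n^2$ operations, the optimal amortized step complexity of a non-blocking pointer array is $(1\pm o(1))\,c\log n$.
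\end{corollary}

\subsection{Bounding the Probability of a Short Burst}\label{sec:reduction}

We reduce Lemma~\ref{lem:short} to a statement about two-player protocols.

\begin{definition}\label{def:game}
In the \emph{chain game}, $E_1,\dots,E_L$ are distinct cosets of $V$, listed in any fixed order, and $D$ is their union. Bob's input $\omega$ comes from a finite probability space and determines a uniformly distributed function $T:D\to V$. Alice's input $a=(a_1,\dots,a_L)$ is uniform in $E_1\times\dots\times E_L$ and independent of $\omega$. The \emph{chain} is defined by
\[
x_0=0,\qquad e_j=x_{j-1}+a_j\in E_j,\qquad x_j=T(e_j)\qquad(1\le j\le L).
\]
In each round of a protocol, Alice sends a message from a finite set. Its distribution is determined by her input and the conversation so far. Bob then replies deterministically, using a prefix-free binary code that may depend on the conversation so far. At the end, Alice outputs a list determined by her input and the conversation.

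A protocol is \emph{$\Delta$-masked}, where $\Delta\ge0$, if there is a distribution $\nu$ such that Alice sends each message $y$ with probability at most $2^\Delta\nu(y)$, whatever her input and the conversation so far.
\end{definition}

Section~\ref{sec:rounds} is devoted to the next lemma. It says that a protocol with $R$ rounds cannot get much further than $R$ pointers along the chain.

\begin{lemma}\label{lem:game}
Consider a $\Delta$-masked protocol with $R\le L$ rounds, in which Bob sends at most $B$ bits in expectation and Alice's list has at most $q$ elements. Let $b\ge1$ be an integer and let $0<\eta<1$. Suppose that
\[
\text{\rm(i)}\ \ m\ge\frac{4Lq}{\eta},\qquad
\text{\rm(ii)}\ \ B+2L\le\frac{\eta^2m}{4L^8},\qquad
\text{\rm(iii)}\ \ \Bigl(\frac mL\Bigr)^{b/2}\ge\frac{2^{(\Delta+1)L}}{\eta}.
\]
Then with probability at least $1-3\eta$, the list contains no $x_J$ with $J\ge R+b$.
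\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Fix a burst. Bob's input consists of $T$ and the offsets of all earlier bursts, so it determines the configuration at the start of this burst. Alice's input consists of the offsets of this burst. Let
\[
b=ct,\qquad \eta=\frac1{3g\cdot q!},\qquad \theta=\frac{\eta^2}{4L^8},\qquad \rho=\frac{\theta}{12wkcL^3}.
\]

\emph{The protocol.} There are $R$ rounds. In each, Alice chooses a set $S$ of at most $ck$ addresses and sends $S\cup Y$. Here $Y$ is a new random set that contains each of the $2^w$ addresses independently with probability $\rho$. Let $\nu$ be the distribution of $Y$. The probability of sending $y$ is $\rho^{-|S|}\nu(y)$ if $S\subseteq y$, and 0 otherwise. So the protocol is $\Delta$-masked for $\Delta=ck\log(1/\rho)$.

In round 1, $S$ is empty and Bob says whether the burst is sparse. If it is not, then $S$ and Bob's replies are empty from then on, and Alice outputs the empty list. If it is, Bob also sends the persistent states of the $c$ processes. Under (b) this is unnecessary, since they are in their initial states.

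Alice now simulates the burst, keeping the current value of every word accessed in it. A step that is not fresh touches only such words, so she can simulate a first stage without communication. For the second stage of round $r<R$ of the burst, she uses round $r+1$ of the protocol. Her set $S$ consists of the addresses of the $c$ pending fresh steps. Bob lists the address and value of every word in $S\cup Y$ that was modified at the start of the burst. Any word that he does not list had its initial value then. Thus Alice can carry out the second stage.

She stops simulating when a first stage ends with an idle process, or after the first stage of round $R$. In any remaining rounds of the protocol, $S$ is empty. She outputs all responses of \Walk s that have returned in the simulation.

\emph{The parameters.} Bob encodes a list with $2w+1$ bits per word and one final bit. Since $Y$ is independent of his input, he lists at most $\rho\sigma+ck$ words per round in expectation. So we may take
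\[
B=1+c\sqrt n+L\bigl(1+3w(\rho\sigma+ck)\bigr).
\]
Let $\Lambda=2tw$. The hypotheses give $w\ge\log n\ge Ckc^2/\eps^2$, and $g\le6/\eps$. For $C\ge6$, it follows that $k$, $c$, $g$, $q$, and $L$ are all at most $\Lambda$. Hence $1/\eta$, $1/\theta$, and $1/\rho$ are at most $\Lambda^{O(q)}$.

Since $\sigma\le2kcL^2m$, we have $3wL\rho\sigma\le\theta m/2$. The other terms of $B+2L$ sum to at most $\Lambda^{O(1)}\sqrt n$, and $m\ge n/(2L)$. So (i) and (ii) hold once $n\ge\Lambda^{O(q)}$.

Since $L=gb$, condition (iii) follows from $m/L\ge2^{2g(\Delta+1)}/\eta^2$. The right side is at most $\Lambda^{O(gckq)}=\Lambda^{O(kc^2/\eps^2)}$. Thus all three conditions hold if $C$ is large enough.

\emph{The linearization order.} Each of the $q!$ orders $\pi$ of the \Walk s arranges the $L$ offsets, and their cosets, in a sequence. It therefore defines a chain game, with values $x^\pi_j$. Our protocol does not depend on $\pi$. We apply Lemma~\ref{lem:game} to each of these games. Except with probability $3\eta\cdot q!=1/g$, Alice's list contains no $x^\pi_J$ with $J\ge R+b=(q-c)t$, for any $\pi$.

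Suppose that the burst is sparse and short. Then Alice's simulation reaches a first stage that ends with an idle process. At that point all $q$ \Walk s have been invoked, and at least $q-c+1$ have returned. Let $\pi$ be their order in a linearization of the whole execution. The finger is 0 before the burst, and $A$ agrees with $T$ on $D$ throughout it. So the $i$th \Walk\ in this order returns $x^\pi_{it}$. One of the \Walk s that have returned has $i\ge q-c+1$, and its response is in Alice's list. By the previous paragraph, this has probability at most $1/g$.
\end{proof}

\subsection{Bounding the Number of Rounds}\label{sec:rounds}

It remains to prove Lemma~\ref{lem:game}. We first describe what Bob has revealed by a small set of \emph{fixed} entries of $T$. We then show that Alice reveals few consecutive pairs $(e_j,e_{j+1})$. Finally, we show that every other $e_j$ is fixed in an earlier round than any later entry of the chain.

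For the analysis, Bob appends a \emph{label} to each reply. It is a function of his input and the conversation so far. Alice ignores the labels, and they are not counted in $B$. Let $\Pi_r$ be the transcript of the first $r$ rounds, including labels. Let $\Pi_r^-$ consist of $\Pi_{r-1}$ and Alice's $r$th message.

For a partial transcript $\tau$, let $\Omega_\tau$ be the set of inputs on which Bob would answer Alice's messages as in $\tau$. The probability of a triple $(a,\omega,\tau)$ is a function of $(a,\tau)$ multiplied by $\Pr[\omega]\cdot\mathbf 1[\omega\in\Omega_\tau]$. This gives the usual rectangle property.

\begin{observation}\label{obs:rect}
Given $\tau$, the inputs $a$ and $\omega$ are independent, and $\omega$ has its original distribution conditioned on $\Omega_\tau$. A message from Alice does not change $\Omega_\tau$.
\end{observation}

\subsubsection{Fixed Entries}

Let $\gamma=2^{1/L}$. We discard inputs of probability zero.

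\begin{definition}
A nonempty set $\Omega$ of Bob's inputs is \emph{dense outside} $F\subseteq D$ if $T|_F$ is the same for all inputs in $\Omega$, and
\[
\Pr\bigl[T|_I=v\mid\Omega\bigr]\le(\gamma/m)^{|I|}\qquad\text{for all }I\subseteq D\setminus F\text{ and }v\in V^I.
\]
\end{definition}

\begin{lemma}\label{lem:fixed}
The labels can be chosen so that there are sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_R\subseteq D$ with the following properties: $\Pi_r$ determines $F_r$, the set $\Omega_{\Pi_r}$ is dense outside $F_r$, and $\E|F_R|\le L(B+2R)$.
\end{lemma}

\begin{proof}
Initially $T$ is uniform, so the set of all inputs is dense outside $\emptyset$. Let $\Omega$ be the set of inputs consistent with the transcript after Bob's $r$th reply, before its label. Let $F=F_{r-1}$.

We partition $\Omega$ greedily, starting with $\Omega^1=\Omega$. While $\Omega^i$ is nonempty, choose an inclusion-maximal set $I_i\subseteq D\setminus F$ for which some $v_i$ satisfies
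\begin{equation}\label{eq:greedy}
\Pr\bigl[T|_{I_i}=v_i\mid\Omega^i\bigr]\ge(\gamma/m)^{|I_i|}.
\end{equation}
Such a set exists because the empty set qualifies. Let $P_i$ be the set of inputs in $\Omega^i$ with $T|_{I_i}=v_i$, and let $\Omega^{i+1}=\Omega^i\setminus P_i$. The part $P_i$ is dense outside $F\cup I_i$, since a violating set could be added to $I_i$. Bob's label is the index $i$ with $\omega\in P_i$, and $F_r=F\cup I_i$.

To bound $|F_R|$, consider the potential
\[
\Phi=\log\frac1{\Pr[\Omega]}-|F|\log m,
\]
where $\Omega$ and $F$ denote the current sets. It starts at 0. It is never negative, because $T|_F$ is constant on $\Omega$ and so $\Pr[\Omega]\le m^{-|F|}$.

Alice's messages do not change $\Phi$. By Observation~\ref{obs:rect}, the expected increase due to a reply is its conditional entropy. This is at most its conditional expected length.

By \eqref{eq:greedy}, the label $i$ changes $\Phi$ by at most $\log(1/\Pr[\Omega^i\mid\Omega])-|I_i|/L$. Writing $\mu_i=\Pr[P_i\mid\Omega]$, the first term has expectation
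\[
\sum_i\mu_i\log\frac1{\sum_{h\ge i}\mu_h}\ \le\ \int_0^1\log\frac1u\,du\ <\ 2.
\]
Summing over all rounds gives $0\le B+2R-\E|F_R|/L$.
\end{proof}

The next observation lets us treat the entries that are not fixed as uniform.

\begin{observation}\label{obs:compare}
Let $\Omega$ be dense outside $F$. Let $T^*$ have the common values of $T$ on $F$, and independent uniform values on $D\setminus F$. If an event is decided by adaptively reading at most $2L$ entries of $T$, then its probability given $\Omega$ is at most 4 times its probability for $T^*$.
\end{observation}

\begin{proof}
Consider a leaf of the decision tree that is consistent with the values on $F$ and reads $h$ distinct entries outside $F$. Its probability is $m^{-h}$ for $T^*$, and at most $\gamma^hm^{-h}\le4m^{-h}$ given $\Omega$. Inconsistent leaves have probability 0. Sum over the accepting leaves.
\end{proof}

\begin{lemma}\label{lem:guess}
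With probability at least $1-\eta$, every $J$ for which $x_J$ is in Alice's list satisfies $e_J\in F_R$.
\end{lemma}

\begin{proof}
Condition on $\Pi_R$ and $a$, which determine the list. For each $J$, the event that $e_J\notin F_R$ and $x_J$ is in the list is decided by reading $J$ entries. The position $e_J$ depends only on entries outside $E_J$. So for $T^*$, the event has probability at most $q/m$. By Observations~\ref{obs:rect} and~\ref{obs:compare}, the total probability over all $J$ is at most $4Lq/m$. This is at most $\eta$ by (i).
\end{proof}

\subsubsection{Exposed Indices}

Before any communication, each pair $(e_j,e_{j+1})$ is uniform over $m^2$ values, even to Bob. We single out the pairs about which he learns at least half of the bits.

\begin{definition}
Let $1\le j<L$. A pair $z\in E_j\times E_{j+1}$ is \emph{likely in round $r$} if
\[
\Pr\bigl[(e_j,e_{j+1})=z\mid\Pi_r^-,\omega\bigr]>1/m.
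\]
The index $j$ is \emph{exposed} if the actual pair $(e_j,e_{j+1})$ is likely in some round.
\end{definition}

\begin{lemma}\label{lem:exposed}
With probability at least $1-\eta$, fewer than $b$ indices are exposed.
\end{lemma}

\begin{proof}
Let $y=(y_1,\dots,y_R)$ be Alice's messages. Together, $\omega$ and $y$ determine the transcript. So they determine the set $H_j(\omega,y)$ of pairs in $E_j\times E_{j+1}$ that are likely in some round. We have $|H_j(\omega,y)|\le Rm\le Lm$. If $(\omega,y)$ cannot occur, let $H_j(\omega,y)=\emptyset$.

Since the protocol is $\Delta$-masked,
\[
\Pr[a,\omega,y]\ \le\ 2^{\Delta L}\,\Pr[a]\,\Pr[\omega]\prod_{r=1}^R\nu(y_r).
\]
It therefore suffices to bound the probability when $a,\omega,y_1,\dots,y_R$ are independent and each $y_r$ has distribution $\nu$, and then multiply by $2^{\Delta L}$.

In that experiment, fix $\omega$ and $y$. The map $a\mapsto(e_1,\dots,e_L)$ is a bijection of $E_1\times\dots\times E_L$, so the $e_j$ are independent and uniform. Each event $(e_j,e_{j+1})\in H_j$ has probability at most $L/m$, which is less than 1 by (iii). These events are mutually independent over indices of the same parity.

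If $b$ of the events occur, then $\lceil b/2\rceil$ with the same parity occur. There are at most $2^L$ choices for this set of indices. So the probability in the protocol is at most $2^{(\Delta+1)L}(L/m)^{b/2}$, which is at most $\eta$ by (iii).
\end{proof}

\subsubsection{The Order in which Entries are Fixed}

Suppose that $j$ is not exposed and $e_j$ is not yet fixed. Then the rest of the chain depends both on offsets that Bob does not know and on entries that Alice does not know. We show that Bob is unlikely to fix any later entry of the chain in his next reply.

\begin{lemma}\label{lem:order}
With probability at least $1-\eta$, there are no $j<j'$ and $r$ such that $j$ is not exposed, $e_j\notin F_{r-1}$, and $e_{j'}\in F_r$.
\end{lemma}

\begin{proof}
For fixed $j<j'$ and $r$, let $\mathcal E$ be the event that $(e_j,e_{j+1})$ is not likely in round $r$ and that none of $e_j,\dots,e_{j'-1}$ is in $F_{r-1}$. If a triple as in the lemma exists, choose $j'$ minimal for the given $j$ and $r$. Then $\mathcal E$ holds for this triple. So it suffices to bound $\Pr[\mathcal E\text{ and }e_{j'}\in F_r]$ for each triple.

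For $z\in E_{j'}$, let
\[
\lambda(z)=\Pr\bigl[\mathcal E\text{ and }e_{j'}=z\mid\Pi_r^-,\omega\bigr].
\]
The set $F_r$ is determined by $\Pi_r^-$ and $\omega$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Pr[\mathcal E\text{ and }e_{j'}\in F_r]
=\E\sum_{z\in F_r\cap E_{j'}}\lambda(z)
\le\sqrt{\E|F_r|\cdot\E\sum_z\lambda(z)^2}.
\end{equation}

We claim that $\E\sum_z\lambda(z)^2\le4L/m$. Given $\Pi_r^-$, draw a second input $\tilde a$ for Alice, with the same conditional distribution as $a$ and independently of $a$ and $\omega$. Let $\tilde e_1,\dots,\tilde e_L$ be its chain for the same $T$. By Observation~\ref{obs:rect}, $a$, $\tilde a$, and $\omega$ are mutually independent given $\Pi_r^-$. Thus $\E\sum_z\lambda(z)^2$ is the probability that both chains satisfy $\mathcal E$ and $e_{j'}=\tilde e_{j'}$. We split this event into two cases.
\begin{itemize}
\item Case 1: $(e_j,e_{j+1})=(\tilde e_j,\tilde e_{j+1})$. Condition on $\Pi_r^-$, $\omega$, and $a$. If $\mathcal E$ holds for $a$, its pair is not likely in round $r$. So the second chain has the same pair with probability at most $1/m$.

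\item Case 2: the two pairs differ. The chains differ at $j$ or $j+1$, and they agree at $j'\ge j+1$. Since $\mathcal E$ holds, there is an $i$ with $j\le i<j'$ such that
\begin{equation}\label{eq:merge}
e_i\notin F_{r-1},\qquad e_i\ne\tilde e_i,\qquad T(e_i)+a_{i+1}=T(\tilde e_i)+\tilde a_{i+1}.
\end{equation}
Fix $i$, and condition on $\Pi_r^-$, $a$, and $\tilde a$. The set of Bob's inputs is dense outside $F_{r-1}$, and \eqref{eq:merge} is decided by reading at most $2L$ entries.

For $T^*$, reveal all entries outside $E_i$. These determine $e_i$ and $\tilde e_i$. If the first two conditions of \eqref{eq:merge} hold, then $T^*(e_i)$ is uniform and independent of $T^*(\tilde e_i)$. The third condition then has probability $1/m$. By Observation~\ref{obs:compare}, \eqref{eq:merge} has probability at most $4/m$. There are at most $L-1$ values of $i$.
\end{itemize}
The two cases give $1/m+4(L-1)/m\le4L/m$, as claimed.

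There are at most $L^3$ triples. By \eqref{eq:cs} and Lemma~\ref{lem:fixed}, the total probability is at most
\[
L^3\sqrt{L(B+2L)\cdot\frac{4L}m}\ =\ 2L^4\sqrt{\frac{B+2L}m},
\]
which is at most $\eta$ by (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
With probability at least $1-3\eta$, the conclusions of Lemmas~\ref{lem:guess}, \ref{lem:exposed}, and~\ref{lem:order} all hold. Assume that they do, and that $x_J$ is in Alice's list. Let $r_j$ be the least $r$ with $e_j\in F_r$, or $\infty$ if there is none. By Lemma~\ref{lem:guess}, $r_J\le R$.

By Lemma~\ref{lem:order}, if $j$ is not exposed, $j<j'$, and $r_{j'}<\infty$, then $r_j<r_{j'}$. Consider the indices below $J$ that are not exposed, followed by $J$ itself. Their values $r_j$ lie in $\{1,\dots,R\}$ and are strictly increasing. By Lemma~\ref{lem:exposed}, there are at least $J-b+1$ of these indices. Hence $J\le R+b-1$.
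\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Small Objects}\label{sec:small}

Theorem~\ref{thm:main} leaves open a general construction whose overhead is polylogarithmic in both the number of processes and the size of the object. The next theorem rules this out when the sequential cost is amortized. It counts all steps, rather than only fresh ones.

\begin{theorem}\label{thm:small}
There is an absolute constant $C$ such that, for all $p\ge C$, $t\ge1$, and $w\ge C\log(pt)$, there is an object with the following properties.
\begin{enumerate}
\item It has one operation, whose argument and response each have $t$ words. Its sequential implementation uses at most $pt$ words and at most $4t+2$ amortized steps per operation.
\item Every obstruction-free implementation for $p$ processes, using steps of arity 1 on $w$-bit words, has amortized step complexity $\Omega(pt)$. This holds with unlimited persistent state, and in expectation for randomized implementations.
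\end{enumerate}
\end{theorem}

Let $b=\lfloor p/4\rfloor$, $P=4b$, and $r=\lfloor bt/4\rfloor$. A \emph{record} is an element of $U=\{0,1\}^{tw}$. The object depends on a function $G:U^b\to U^b$, chosen below. Its state is a buffer of $b$ records and a counter $i$, initially 0.

The operation $\textsc{Feed}(u)$ replaces record $i$ of the buffer by $u$ and increments $i$. If $i$ reaches $b$, it applies $G$ to the buffer and resets $i$ to 0. It returns the record that it replaced. This takes $2t+2$ steps, plus $2bt$ steps once in every $b$ operations, which proves part 1.

In a \emph{phase}, each of $P$ processes invokes \textsc{Feed} once. The processes take steps in round-robin order for $r$ rounds, and a process that has returned is skipped. An operation is \emph{fast} if it returns during these rounds. The other operations are then finished one at a time.

\begin{definition}
A \emph{strategy} consists of a value for every word and a table for each of the $P$ processes. The table maps the process's record, and a sequence of at most $r$ values received from memory, to its next step or its response.

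A strategy and an input $u\in U^P$ determine the responses of the fast operations, without reference to $G$. The strategy \emph{succeeds on $u$} if, for some sequence $z$ of the records of $b$ distinct processes, at least $b/3$ components of $G(z)$ occur among these responses.
\end{definition}

\begin{lemma}\label{lem:count}
There is a function $G$ for which every strategy succeeds on fewer than half of the inputs.
\end{lemma}

\begin{proof}
Choose $G$ uniformly at random, and fix a strategy. For a fixed input, there are at most $P^b$ sequences $z$, at most $2^b$ sets of components, and at most $P$ responses. So the probability of success is at most
\[
(2P)^b\,(P2^{-w})^{b/3}\le1/4
\]
when $C$ is large enough.

Let $f$ be the fraction of inputs on which the strategy succeeds, so $\E f\le1/4$. It is a function of the $Z=2^{btw}$ independent values $G(z)$. Changing one of them affects only the inputs in which $z$ occurs as the records of $b$ distinct processes. These form a fraction at most $P^b/Z$ of all inputs.

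McDiarmid's inequality \cite{McD} states that if changing any one of $Z$ independent variables changes $f$ by at most $d$, then $\Pr[f\ge\E f+\delta]\le\exp(-2\delta^2/(Zd^2))$. Hence, for large $C$,
\[
\Pr[f\ge1/2]\le\exp\bigl(-Z/(8P^{2b})\bigr)\le\exp\bigl(-2^{3btw/4}\bigr).
\]

We now count strategies. A table entry is either an address and a function on words, or a response. It can be described by $1+w+w2^w+tw\le2^{3w}$ bits. So a strategy can be described by at most
\[
w2^w+P\cdot2^{tw}\cdot2^{(r+1)w}\cdot2^{3w}\ \le\ 2^{(t+r+6)w}\ \le\ 2^{btw/2}
\]
bits, where the last inequality holds for $b\ge28$. Since $2^{2^{btw/2}}\exp(-2^{3btw/4})<1$, a union bound over strategies proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Take $G$ from Lemma~\ref{lem:count}. Run any positive number of phases, with independent uniform records. The configuration at the start of a phase, together with any coins used in it, defines a strategy that is independent of the records of that phase.

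Each phase has $4b$ operations, so the counter is 0 when it starts. Divide the linearization of a phase into four consecutive groups of $b$ operations. The operations in each group after the first return the components of $G(z)$, where $z$ is the sequence of records of the preceding group. If at least $2b$ operations are fast, then at least $b/3$ of them lie in one group other than the first. In that case, the strategy succeeds.

So with probability greater than $1/2$, more than $2b$ operations are not fast. Each of these takes at least $r$ steps. The expected number of steps per operation is therefore at least $r/4=\Omega(pt)$.
\end{proof}

Apart from the reuse of memory, this bound is matched by the standard shared log \cite{H91}, in which every process reads each argument once and replays the operations locally.

\section{Conclusion}

An additive charge for contention, as in Ko's chromatic tree, cannot be achieved for all data structures. For a sufficiently large pointer array, under either assumption on processes in Theorem~\ref{thm:main}, every obstruction-free implementation pays essentially the full product of contention and sequential cost. The retry loop pays no more.

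Two gaps remain. First, the exponent in Theorem~\ref{thm:main} is quadratic in $c$. One factor of $c$ comes from the union bound over linearization orders, and it may be avoidable. Second, we do not know an explicit object of size polynomial in $p$, with constant worst-case sequential cost, that requires $\Omega(p)$ amortized steps. Our method does not reach this range, because the masked addresses of a single round could then reveal many offsets.

\end{document}
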